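\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\est}{\widehat\theta_\beta}
\newcommand{\law}{\overset{\mathcal L}{\longrightarrow}}

\begin{document}

\title{\textbf{A Short Proof of the Chi-square Limit of Wald-type Tests based on Minimum Density Power Divergence Estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basu, Mandal, Martin and Pardo showed that Wald-type statistics built on minimum density power divergence estimators have chi-square limits under simple and composite null hypotheses. Their argument quotes the consistency and asymptotic normality of the estimator, which is where the work lies. We give a short proof that starts from the regularity conditions. The minimizer of the objective function on a fixed ball is compared with an explicit sample mean, and one inequality gives the existence of a root, its rate of convergence and its limit law together. No fixed point theorem, inverse function theorem or preliminary consistency argument is needed. The limits under fixed and contiguous alternatives are also derived, and three of the original formulas for them are corrected.
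\end{abstract}

\section{Introduction}

The minimum density power divergence estimator (MDPDE) of \citet{BHHJ} is a robust alternative to the maximum likelihood estimator. \citet{BMMP} used it to build Wald-type tests. Their main result is that the statistic for a null hypothesis given by $r$ restrictions is asymptotically chi-square with $r$ degrees of freedom. This is their Theorem 4, and their Theorem 1 is the version for a simple hypothesis.

The passage from an asymptotically normal estimator to a chi-square statistic takes a few lines and goes back to \citet{Wald}. The substance of the result is that the estimating equation has a consistent root and that this root is asymptotically normal. These two facts are quoted from \citet{BSP}. The usual proofs treat them in turn: they locate a root, and then expand the estimating equation at that unknown point.

We expand only at a known point, namely the sample mean $\widetilde\theta$ that the estimator is expected to resemble. With probability tending to one, the objective function $H_n$ has curvature at least some $\lambda>0$ on a fixed ball containing $\widetilde\theta$. Its minimizer $\est$ on the ball then satisfies
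\begin{equation}\label{idea}
\lambda\,|\est-\widetilde\theta|\le|\nabla H_n(\widetilde\theta)|,
\end{equation}
and the right side is $o_p(n^{-1/2})$ by the choice of $\widetilde\theta$. The inequality is valid even for a minimizer on the boundary. It can therefore be used before a root is known to exist, and it shows that the minimizer is in fact interior.

The ingredients are not new. Inequality (\ref{idea}) is standard in convex optimization, and \citet{EK} used it to compare ridge-penalized regression estimators with explicit approximations. The idea of obtaining consistency and normality together, by comparison with the minimizer of a quadratic, is developed for convex criteria by \citet{HP}. Control of the sample Hessian on a fixed ball is classical; see \citet{Foutz}. The closest complete argument for nonconvex criteria known to us is that of \citet{Kuch}. Our contribution is to arrange these ideas so that the separate construction of a root disappears.

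Section \ref{sec:notation} gives the conditions and the one lemma we need. Sections \ref{sec:simple} and \ref{sec:composite} treat simple and composite hypotheses. Section \ref{sec:compare} compares the proof with earlier ones, and Section \ref{sec:conclude} concludes. All proofs are in the Appendix, whose first two items form the complete proof of the main result.

We write BMMP for \citet{BMMP}. Our six theorems are numbered like theirs, and their equation numbers refer to the arXiv version.

\section{Notation and a Preliminary Result}\label{sec:notation}

Let $X_1,\dots,X_n$ be independent with density $g$, and let $\{f_\theta:\theta\in\Theta\subset\mathbb R^p\}$ be a family of densities with respect to the same measure. For a fixed $\beta>0$ put
\[
V_\theta(x)=\int f_\theta^{1+\beta}-\Big(1+\frac1\beta\Big)f_\theta^\beta(x),
\qquad
H_n(\theta)=\frac1{(1+\beta)n}\sum_{i=1}^nV_\theta(X_i).
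\]
For $\beta=0$ take $V_\theta=-\log f_\theta$. The best fitting parameter $\theta_\beta$ minimizes $E_gV_\theta(X)$; it is the true parameter when $g$ lies in the model. We write $\nabla$ for differentiation in $\theta$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

Like BMMP, we assume throughout the conditions of \citet[p.~304]{BSP}.
\begin{enumerate}
\item[(D1)] The densities $f_\theta$ and $g$ are positive on the same set.
\item[(D2)] There is an open set $\omega\subset\Theta$ containing $\theta_\beta$ on which $\theta\mapsto f_\theta(x)$ is three times continuously differentiable, for almost every $x$.
\item[(D3)] The integrals $\int f_\theta^{1+\beta}$ and $\int f_\theta^\beta g$ (read $\int g\log f_\theta$ if $\beta=0$) may be differentiated three times under the integral sign.
\item[(D4)] The matrix $J=(1+\beta)^{-1}E_g\nabla^2V_{\theta_\beta}(X)$ is positive definite.
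\item[(D5)] On $\omega$, $|\partial_j\partial_k\partial_lV_\theta(x)|\le L_{jkl}(x)$ with $E_gL_{jkl}(X)<\infty$.
\end{enumerate}

Let $u_\theta=\nabla\log f_\theta$ and
\begin{equation}\label{psi}
\psi_\theta(x)=\frac{\nabla V_\theta(x)}{1+\beta}
=\int u_\theta f_\theta^{1+\beta}-u_\theta(x)f_\theta^\beta(x).
\end{equation}
The estimating equation is
\begin{equation}\label{ee}
\nabla H_n(\theta)=\frac1n\sum_{i=1}^n\psi_\theta(X_i)=0.
\end{equation}
Since $\theta_\beta$ is an interior minimizer, (D3) gives $E_g\psi_{\theta_\beta}(X)=0$. With $L=\sum L_{jkl}$, (D5) and the mean value theorem give
\begin{equation}\label{lip}
\|\nabla\psi_\theta(x)-\nabla\psi_{\theta_\beta}(x)\|\le L(x)\,|\theta-\theta_\beta|
\end{equation}
on any ball in $\omega$ centered at $\theta_\beta$.

The test statistics use the matrices
\[
J_\beta(\theta)=E\,\nabla\psi_\theta(X),\qquad
K_\beta(\theta)=\operatorname{Cov}\psi_\theta(X),\qquad
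\Sigma_\beta=J_\beta^{-1}K_\beta J_\beta^{-1}.
\]
BMMP take $X\sim g$ in their equations (5) and (6), and $X\sim f_\theta$ in their examples. Our proof of the main result covers both conventions. They agree at the true parameter, where differentiating (\ref{psi}) gives $J_\beta(\theta)=\int u_\theta u_\theta^Tf_\theta^{1+\beta}$. We take $K=\operatorname{Cov}_g\psi_{\theta_\beta}(X)$ to be finite, as the statements of BMMP require.

\begin{lemma}\label{lem}
There is a closed ball $B$ centered at $\theta_\beta$ in which, with probability tending to one, equation (\ref{ee}) has exactly one root $\est$. This root satisfies
\[
\est=\theta_\beta+h_n+o_p(n^{-1/2}),
\qquad\text{where}\quad
h_n=-\frac1n\sum_{i=1}^nJ^{-1}\psi_{\theta_\beta}(X_i),
\]
and $n^{1/2}h_n\law N_p(0,J^{-1}KJ^{-1})$.
\end{lemma}

\begin{remark}
In BMMP the MDPDE is a consistent sequence of roots of (\ref{ee}). Any such sequence lies in $B$, and so equals the root in Lemma \ref{lem}, with probability tending to one. The same holds for the global minimizer of $H_n$ whenever it is consistent. The theorems below apply to each of these choices of $\est$.
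\end{remark}

From now on $g$ belongs to the model.

\section{The Simple Null Hypothesis}\label{sec:simple}

Consider $H_0:\theta=\theta_0$ against $H_1:\theta\ne\theta_0$, with $\Sigma_\beta(\theta_0)$ nonsingular.

\begin{definition}
The Wald-type statistic for the simple hypothesis is
\[
W_n=n\,l(\est),\qquad l(\theta)=(\theta-\theta_0)^T\Sigma_\beta^{-1}(\theta_0)(\theta-\theta_0).
\]
\end{definition}

\begin{theorem}\label{t1}
Under $H_0$, $W_n\law\chi^2_p$.
\end{theorem}

The next two results describe the power of the test.

\begin{theorem}\label{t2}
If the true parameter is $\theta^*\ne\theta_0$, then $n^{1/2}\{l(\est)-l(\theta^*)\}\law N(0,\sigma^2)$, where
\[
\sigma^2=4(\theta^*-\theta_0)^T\Sigma_\beta^{-1}(\theta_0)\,\Sigma_\beta(\theta^*)\,\Sigma_\beta^{-1}(\theta_0)(\theta^*-\theta_0).
\]
\end{theorem}

Now let the $n$th sample come from $f_{\theta_n}$, where
\begin{equation}\label{local}
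n^{1/2}(\theta_n-\theta_0)\to d\in\mathbb R^p.
\end{equation}
The conditions are imposed at $g=f_{\theta_0}$, and $W_n$ is the same function of the data as under $H_0$. BMMP state their results for contiguous alternatives of this form, and we take contiguity as a hypothesis: events whose probabilities tend to zero under $\theta_0$ also have probabilities tending to zero under $\theta_n$. It holds, for instance, if the model is differentiable in quadratic mean at $\theta_0$ \citep[Chapters 6 and 7]{vdV}. We write $\chi^2_k(\nu)$ for the chi-square law with non-centrality parameter $\nu$.

\begin{theorem}\label{t3}
Under contiguous alternatives (\ref{local}), $W_n\law\chi^2_p\big(d^T\Sigma_\beta^{-1}(\theta_0)d\big)$.
\end{theorem}

The constants in Theorems \ref{t2} and \ref{t3} differ from those printed in BMMP. A direct calculation shows that the changes are necessary.

\begin{example}\label{ex:exp}
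Take the exponential model with mean $\theta$, $\beta=0$ and $\theta_0=2$. Then $\est=\overline X$, and $\Sigma_\beta(\theta)=\theta^2$ under the model convention. At $\theta^*=1$ the limiting variance for $l(\overline X)=(\overline X-2)^2/4$ is $1/4$, whereas equation (9) of BMMP gives $4$. Under (\ref{local}) we have $n^{1/2}(\overline X-2)\law N(d,4)$. The non-centrality parameter is thus $d^2/4$, whereas their equation (13) gives $4d^2$.
\end{example}

\section{The Composite Null Hypothesis}\label{sec:composite}

Let $m:\mathbb R^p\to\mathbb R^r$ be continuously differentiable, with $p\times r$ derivative $M(\theta)=\partial m^T(\theta)/\partial\theta$ of rank $r\le p$. Consider $H_0:m(\theta)=0$ against $H_1:m(\theta)\neq0$.

\begin{definition}\label{def2}
The Wald-type statistic for the composite hypothesis is
\[
W_n=n\,m^T(\est)\,\Gamma^{-1}(\est)\,m(\est),
\qquad
\Gamma(\theta)=M^T(\theta)\Sigma_\beta(\theta)M(\theta).
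\]
\end{definition}

The proof in BMMP inverts $\Gamma$ at the true parameter and takes for granted that $\Gamma(\est)$ is consistent. We make this standing assumption explicit for the theorems of this section.
\begin{enumerate}
\item[(C)] $\Gamma$ is nonsingular and continuous at the true parameter.
\end{enumerate}
It holds if $J_\beta$ and $K_\beta$ are nonsingular and continuous there. Example \ref{ex:cont} below shows that the main result is false if continuity is omitted.

\begin{theorem}[Main result]\label{t4}
If the true parameter $\theta_0$ satisfies $m(\theta_0)=0$, then $W_n\law\chi^2_r$.
\end{theorem}

For fixed alternatives put $l^*(\theta_1,\theta_2)=m^T(\theta_1)\Gamma^{-1}(\theta_2)m(\theta_1)$.

\begin{theorem}\label{t5}
Let the true parameter be $\theta^*$, with $m(\theta^*)\neq0$. Let $q(\theta)$ be either $l^*(\theta,\theta^*)$ or $l^*(\theta,\theta)$, and in the second case assume that $q$ is differentiable at $\theta^*$. Then
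\[
n^{1/2}\{q(\est)-q(\theta^*)\}\law N\big(0,\ \nabla q(\theta^*)^T\Sigma_\beta(\theta^*)\nabla q(\theta^*)\big).
\]
\end{theorem}

\begin{remark}
BMMP attach the variance for the first choice of $q$ to the statistic for the second. The two variances can differ. In Example \ref{ex:exp}, with $m(\theta)=\theta-2$ and $\theta^*=1$, the two functions are $(\theta-2)^2$ and $(\theta-2)^2/\theta^2$, and the variances are $4$ and $16$.
\end{remark}

\begin{theorem}\label{t6}
Let $m(\theta_0)=0$. Under contiguous alternatives (\ref{local}),
\[
W_n\law\chi^2_r\big(\delta^T\Gamma^{-1}(\theta_0)\delta\big),
\qquad
\delta=M^T(\theta_0)d=\lim_{n\to\infty} n^{1/2}m(\theta_n).
\]
\end{theorem}

The two expressions for $\delta$ give the two forms of this result in BMMP. We finish with the example on condition (C), which is not used in any proof.

\begin{example}\label{ex:cont}
Take $\beta=1$ and $g(x)=\frac34x^{-1/4}$ on $(0,1)$. Choose nonzero smooth functions $a$ and $b$, bounded in absolute value by $1/2$ and supported in $[1/2,1]$ and $[1,2]$ respectively, with $\int ag=0$ and $\int b(y)y^{-1/4}dy=0$. Define densities
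\[
f_0=g,\qquad f_\theta(x)=g(x)\{1+\theta a(x)+b(x/\theta^8)\},\quad 0<|\theta|<1/2.
\]
For fixed $x$ the last term vanishes near $\theta=0$, so (D1) and (D2) hold. On its support $\theta^8\le x\le2\theta^8$, which gives $|\partial_\theta^kf_\theta(x)|\le Cg(x)x^{-k/8}$ for $k\le3$. The first three derivatives of $f_\theta^2$ and $f_\theta g$ are therefore dominated by a multiple of $x^{-7/8}$, and (D3) and (D5) follow. Also $J=\int a^2g^2>0$ and $0<K=\operatorname{Var}_g\{a(X)g(X)\}<\infty$.

The function $J_\beta$ is continuous at $0$. If $X\sim g$ this follows from (\ref{lip}), and if $X\sim f_\theta$ from $\int(\partial_\theta f_\theta)^2=J+O(\theta^2)$. However, the substitution $y=x/\theta^8$ shows that, as $\theta\to0$ through nonzero values,
\[
K_\beta(\theta)=\operatorname{Var}\{\partial_\theta f_\theta(X)\}\to K+c,
\qquad c=27\int y^{5/4}b'(y)^2w(y)\,dy>0.
\]
Here $w=1$ if $X\sim g$, and $w=1+b$ if $X\sim f_\theta$. By Lemma \ref{lem}, $n^{1/2}\est\law N(0,K/J^2)$, so $P(\est=0)\to0$. For $m(\theta)=\theta$, the statistic of Definition \ref{def2} thus has the null limit $\frac{K}{K+c}\chi_1^2$ under either convention.
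\end{example}

\section{Comparison with Other Proofs}\label{sec:compare}

The last step of our proof, from the estimator to $W_n$, is the usual one and is also that of BMMP. The simplification lies in Lemma \ref{lem}, which replaces the results they quote. The other routes to those results known to us are the following.

\emph{The classical route.} \citet{BSP} follow the likelihood argument in \citet[Section 6.5]{LC}. It expands the objective to third order on small spheres, selects a consistent sequence from the resulting local minimizers, expands the gradient at the selected root, and applies a lemma on linear systems with random coefficients. These four steps are replaced here by inequality (\ref{key}) of the Appendix.

\emph{Inverse functions and fixed points.} \citet{Foutz} obtains a root from the inverse function theorem. \citet[Theorems 2.1 and 2.2]{Kuch}, building on \citet{YJ} and \citet{JS}, uses Banach's fixed point theorem. His is the shortest earlier route we know. It constructs and localizes a root by contraction, linearizes it in a second estimate, and then replaces the inverse sample Hessian by its limit. Our proof needs only that a continuous function attains its minimum on a ball. It localizes and linearizes in the same estimate, and never inverts the sample Hessian. This saving is smaller than the one over the classical route. It comes from using the fact that (\ref{ee}) is a gradient equation, which the fixed point method does not require.

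\emph{Convexity.} \citet{HP} assume a convex criterion, which $H_n$ in general is not. Their method can be localized once the curvature bound on $B$ is available. It then calls for uniform approximation of a rescaled process and a lemma on the nearness of minimizers, where we evaluate the gradient at one point.

\emph{Empirical processes.} \citet{JuS} work under different conditions and invoke Theorem 5.23 of \citet{vdV}, which rests on maximal inequalities. Arguments of this kind need consistency and a rate before the expansion; \citet{GM} points out that the rate step is easily overlooked. Our remainder is bounded in terms of the sample mean $h_n$, whose rate is given by the central limit theorem.

\section{Concluding Remarks}\label{sec:conclude}

The chi-square limit of the Wald-type statistics follows from elementary calculus, the law of large numbers, the central limit theorem and Slutsky's lemma. The proof covers every $\beta\ge0$, every dimension and every consistent sequence of roots. Lemma \ref{lem} does not require the model to be correct, and its proof does not use the particular form of $V_\theta$. It therefore applies to other minimum divergence estimators whose objective is a sample average satisfying the same conditions.

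\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem}:}
The limit law of $n^{1/2}h_n$ is the central limit theorem. Let $2\lambda>0$ be the least eigenvalue of $J$. Let $B\subset\omega$ be a closed ball about $\theta_\beta$ whose radius $\rho>0$ satisfies $\rho\,E_gL(X)<\lambda$. By (\ref{lip}), almost surely, for all $\theta\in B$,
\begin{equation}\label{hess}
\|\nabla^2H_n(\theta)-J\|\le e_n(|\theta-\theta_\beta|),
\end{equation}
where $e_n(t)=\|\nabla^2H_n(\theta_\beta)-J\|+t\,n^{-1}\sum_iL(X_i)$. The law of large numbers gives $e_n(\rho)\to\rho\,E_gL(X)$ and $e_n(|h_n|)\to0$ in probability. Hence the event
\[
A_n=\{e_n(\rho)\le\lambda,\ |h_n|<\rho/2\}
\]
has probability tending to one. We work on this event.

By (\ref{hess}), all eigenvalues of $\nabla^2H_n$ on $B$ are at least $\lambda$. So $H_n$ is strictly convex on $B$, it has a unique minimizer $\est$ there, and no other point of $B$ can be a root.\footnote{Set $\est=\theta_\beta$ off $A_n$. Then $\est$ is measurable: on $A_n$ it lies in a nonempty closed set $F\subset B$ exactly when $\min_FH_n=\min_BH_n$, and both minima are infima over countable dense subsets.} Put $\widetilde\theta=\theta_\beta+h_n\in B$ and $v=\est-\widetilde\theta$. Moving from $\est$ towards $\widetilde\theta$ cannot decrease $H_n$, so $v^T\nabla H_n(\est)\le0$. Therefore
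\[
\lambda|v|^2\le v^T\{\nabla H_n(\est)-\nabla H_n(\widetilde\theta)\}\le|v|\,|\nabla H_n(\widetilde\theta)|.
\]
Since $\nabla H_n(\theta_\beta)=-Jh_n$, we also have
\[
\nabla H_n(\widetilde\theta)=\int_0^1\{\nabla^2H_n(\theta_\beta+th_n)-J\}\,h_n\,dt.
\]
These two displays and (\ref{hess}) give
\begin{equation}\label{key}
|\est-\theta_\beta-h_n|\le\lambda^{-1}e_n(|h_n|)\,|h_n|.
\end{equation}
The right side is at most $|h_n|$, so $|\est-\theta_\beta|\le2|h_n|<\rho$. Thus $\est$ is an interior minimizer, and hence a root. The right side is also $o_p(n^{-1/2})$, which is the stated expansion. \qed

\bigskip
\noindent\textbf{Proof of Theorems \ref{t1} and \ref{t4}:}
Here $\theta_\beta=\theta_0$. Put $Z_n=n^{1/2}M^T(\theta_0)h_n$, so that $Z_n\law N_r(0,\Gamma(\theta_0))$. As $m$ is differentiable and vanishes at $\theta_0$, Lemma \ref{lem} gives $n^{1/2}m(\est)=Z_n+o_p(1)$. By (C),
\begin{equation}\label{quad}
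W_n=|\Gamma^{-1/2}(\theta_0)Z_n|^2+o_p(1).
\end{equation}
The vector $\Gamma^{-1/2}(\theta_0)Z_n$ is asymptotically standard normal, so $W_n\law\chi_r^2$. For Theorem \ref{t1} take $m(\theta)=\theta-\theta_0$. The matrix in that statistic is already evaluated at $\theta_0$, so (\ref{quad}) holds without any continuity assumption. \qed

\bigskip
\noindent\textbf{Proof of Theorems \ref{t2} and \ref{t5}:}
Here $\theta_\beta=\theta^*$. For any $q$ differentiable at $\theta^*$, Lemma \ref{lem} gives
\[
n^{1/2}\{q(\est)-q(\theta^*)\}=\nabla q(\theta^*)^Tn^{1/2}h_n+o_p(1).
\]
This proves Theorem \ref{t5}. For Theorem \ref{t2} take $q=l$, whose gradient at $\theta^*$ is $2\Sigma_\beta^{-1}(\theta_0)(\theta^*-\theta_0)$. \qed

\bigskip
\noindent\textbf{Proof of Theorems \ref{t3} and \ref{t6}:}
Write $f,u,\psi$ for $f_{\theta_0},u_{\theta_0},\psi_{\theta_0}$, and $f_n$ for $f_{\theta_n}$. By contiguity, (\ref{quad}) remains valid under $\theta_n$. It is enough to show that, under $\theta_n$,
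\begin{equation}\label{shift}
n^{-1/2}\sum_{i=1}^n\psi(X_i)\law N_p(-Jd,K),
\end{equation}
since then $Z_n\law N_r(M^T(\theta_0)d,\Gamma(\theta_0))$. We use Le Cam's device of square root densities. With $s_n=n^{1/2}(\sqrt{f_n}-\sqrt f)$,
\begin{equation}\label{root}
nf_n=nf+2n^{1/2}s_n\sqrt f+s_n^2.
\end{equation}

The integrals $\int s_n^2$ are bounded. Indeed, the probability of $\{\prod f_n(X_i)>\prod f(X_i)\}$ under $\theta_0$, and that of its complement under $\theta_n$, are both at most
\[
\Big(\int\sqrt{f_nf}\Big)^n\le\exp\Big(-\frac12\int s_n^2\Big),
\]
and by contiguity they cannot both tend to zero along a subsequence. By (D2), $s_n\to\frac12(u^Td)\sqrt f$ almost everywhere. Being bounded in $L^2$, the sequence also converges weakly to this limit. Integrating (\ref{root}) and dividing by $n^{1/2}$ now gives $\int(u^Td)f=0$. Hence, by (\ref{psi}), $\int\psi\,(u^Td)f=-Jd$.

Fix $t\in\mathbb R^p$, and put $y=t^T\psi$ and $c_n=\exp(iy/n^{1/2})-1$. By (\ref{root}),
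\[
n\int c_nf_n=n\int c_nf+2\int(n^{1/2}c_n\sqrt f)\,s_n+\int c_ns_n^2.
\]
The first term tends to $-t^TKt/2$, because $y$ has mean zero and variance $t^TKt$ under $f$. By dominated convergence $n^{1/2}c_n\sqrt f\to iy\sqrt f$ in $L^2$, so the second term tends to $-it^TJd$. For any $\varepsilon>0$, the modulus of the third is at most
\[
\varepsilon\int s_n^2+2n(\pi_n+\pi_n'),
\]
where $\pi_n$ and $\pi_n'$ are the probabilities of $\{|y|>\varepsilon n^{1/2}\}$ under $f$ and $f_n$. Finite variance gives $n\pi_n\to0$. Contiguity, applied to the event $\{\max_j|y(X_j)|>\varepsilon n^{1/2}\}$, gives $(1-\pi_n')^n\to1$, so $n\pi_n'\to0$. The third term therefore tends to zero. We conclude that
\[
\Big(1+\int c_nf_n\Big)^n\to\exp\big(-it^TJd-t^TKt/2\big),
\]
and (\ref{shift}) follows from L\'evy's continuity theorem. \qed

\end{document}
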